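# Sharp Limits of Hamiltonian-Based Approximation in Hierarchical $\mathcal H_2$ Control of Undirected Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The design of a hierarchical $\mathcal H_2$ controller with $r$ clusters can be simplified by building each Riccati solution from only $\kappa$ stable eigenvectors of its Hamiltonian matrix. We determine how much closed-loop performance this costs when the eigenvectors are chosen in the best possible way. We consider undirected consensus networks whose cost weights and noise covariances are multiples of the identity. For $r\ge2$ and $\kappa\ge2r$, the worst-case relative increase of the squared $\mathcal H_2$ norm is, up to absolute constants, $(r/\kappa)\ln(\kappa/r)$ under state feedback and $(r/\kappa)\ln^2(\kappa/r)$ under output feedback. The upper bounds depend neither on the network size nor on a spectral gap, although our selection uses the full eigendecomposition. The lower bounds hold for every choice of eigenvectors. Examples show that keeping the slowest eigenvalues can fail to stabilize the network, and that the upper bounds do not extend to unstable symmetric plants.

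**Keywords:** Optimal Control, Network Systems, Riccati Equations, Performance Limits.

## I. Introduction

Optimal control of a large network is expensive both to implement and to design. Xue and Chakrabortty [1] reduce the first expense by grouping the subsystems into $r$ clusters, each of which reports one averaged output and receives one broadcast input. To reduce the second, they replace each of the two resulting Riccati solutions by a matrix formed from $\kappa$ stable Hamiltonian eigenvectors. They bound a weighted error of this matrix, regard the best choice of eigenvectors as intractable, and keep the eigenvalues of smallest magnitude as a heuristic. On their 500-node consensus network, four eigenvectors are nearly optimal. It is natural to ask what a better choice could guarantee on every such network.

The approximation is due to Amodei and Buchot [2]. Benner and Bujanović [3] related it to ADI iterations, and later work connected it to subspace iteration and developed adaptive shift heuristics [4], [5]. The error estimates in [1] and [6] involve the discarded eigenvalues and the conditioning of the eigenvectors, and are intended for networks with a spectral gap. Bounds for reduced LQG controllers [7] assume that the controller perturbation is already small. To our knowledge, no earlier result bounds the closed-loop cost of this approximation in terms of $r$ and $\kappa$ alone, or bounds it from below for all selections.

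In this paper we obtain matching bounds for the class simulated in [1], namely undirected consensus networks with scalar weights and noise intensities. For $r\ge2$ and $\kappa\ge2r$, the best selection has a worst-case relative loss of order

$$\frac r\kappa\ln\frac\kappa r\quad\text{(state feedback)},\qquad \frac r\kappa\ln^2\frac\kappa r\quad\text{(output feedback)}.$$

The loss is measured against the exact design for the same clusters. Thus, for small $\varepsilon$, order $(r/\varepsilon)\ln^2(1/\varepsilon)$ eigenvectors are sufficient, and in the worst case necessary, for the controller of [1] to have loss $\varepsilon$. The factor $r/\kappa$ comes from a reduction to column subset selection, where we use a theorem of Guruswami and Sinop [8]. The logarithms arise because the squared norm of an optimal gain can grow by a constant on each time scale of the network. Output feedback pays for this twice, in the regulator and in the observer.

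Section II states the problem, and Section III derives exact formulas for the loss. Sections IV and V prove the upper and lower bounds. Section VI gives examples that delimit them, and Section VII concludes. Longer proofs are in the Appendix.

**Notation.** $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\mathbf 1$ is the all-ones vector. $\sigma_k(\cdot)$ is the $k$-th largest singular value, taken as zero beyond the dimension. We write $\ell(x)=\ln(e+x)$. The letter $c$ denotes positive absolute constants, which may differ between occurrences and are not optimized.

## II. Problem Formulation

Let $L$ be the Laplacian of a connected, undirected, weighted graph on $n$ nodes. The consensus network is $\dot x=-Lx+u+\beta w$, with measurement $y=x+v$ and performance output $z=(\gamma x,u)$. Here $\beta,\gamma>0$, and $w,v$ are independent unit white noises. The simulations in [1] use $\beta=\gamma=10$.

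A hierarchical controller has the form $P_u^T\tilde KP_y$. The rows of $P_u,P_y\in\mathbb R^{r\times n}$ are unit vectors supported on $r$ disjoint clusters. We speak of *uniform weights* when these rows are the normalized cluster indicators. After dividing the state by $\beta$, and the broadcast inputs and $z$ by $\beta\gamma$, designing $\tilde K$ is the unconstrained $\mathcal H_2$ problem for

$$\dot x=-Lx+Bu+w,\qquad y=Cx+v,\qquad z=(x,u),\tag{1}$$

with $B=\gamma P_u^T$ and $C=\beta P_y$. This scaling changes neither the controllers below nor their relative losses. Our upper bounds apply to every plant (1) that satisfies the following.

A1. $L=L^T\succeq0$.

A2. $B\in\mathbb R^{n\times r}$ and $C\in\mathbb R^{r\times n}$, with $(-L,B)$ stabilizable and $(C,-L)$ detectable.

Put $M=BB^T$. The regulator Riccati equation and its gain are

$$LX+XL+XMX=I,\qquad F=B^TX.\tag{2}$$

A prime marks the corresponding observer quantity, obtained by replacing $B$ with $C^T$. We write $Y$ for $X'$, so that $F'=CY$.

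Define $R=(L^2+M)^{1/2}$ and $N=L+R$. Then $R\succ0$ by A2, and $R\succeq L$ by operator monotonicity of the square root. Since $M=NR-LN$, the Hamiltonian matrix of (2) satisfies

$$\begin{bmatrix}-L&-M\\-I&L\end{bmatrix}\begin{bmatrix}N\\I\end{bmatrix}=-\begin{bmatrix}N\\I\end{bmatrix}R.\tag{3}$$

Hence the stabilizing solution is $X=N^{-1}$. The stable Hamiltonian eigenvalues are $-\mu_i$, where $\mu_1\le\dots\le\mu_n$ are the eigenvalues of $R$.

**Definition II.1.** Fix an orthonormal eigenbasis of $R$. A *selection* is a subset of this basis, arranged as the columns of a matrix $U$. Its approximate solution and gain are

$$\bar X=U(U^TNU)^{-1}U^T,\qquad\bar F=B^T\bar X.\tag{4}$$

The selection is *stabilizing* if $-L-B\bar F$ is Hurwitz.

By (3), the selected Hamiltonian eigenvectors have blocks $Z_1=NU$ and $Z_2=U$. So (4) is exactly the approximation $Z_2(Z_2^TZ_1)^{-1}Z_2^T$ of [1], [2]. Our upper bounds hold for any fixed eigenbasis. Our lower bounds have simple spectra, so the basis is unique up to signs.

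Let $J_s$ be the squared closed-loop $\mathcal H_2$ norm under the state feedback $u=-\bar Fx$. Let $J_o$ be the squared norm under the output-feedback controller of [1],

$$\dot{\hat x}=-L\hat x+Bu+\bar F'^T(y-C\hat x),\qquad u=-\bar F\hat x.\tag{5}$$

The two selections in (5) may differ. The cost is infinite if the loop is not internally stable. The exact gains give

$$J_s^*=\operatorname{tr}X,\qquad J_o^*=\operatorname{tr}X+\operatorname{tr}FYF^T=\operatorname{tr}Y+\operatorname{tr}F'XF'^T.\tag{6}$$

**Definition II.2.** The *best relative losses* $\varepsilon_s(\kappa)$ and $\varepsilon_o(\kappa)$ are the minima of $J_s/J_s^*-1$ and $J_o/J_o^*-1$ over selections of at most $\kappa$ vectors for each Riccati equation.

## III. Exact Formulas for the Loss

We first show that the part of the problem left unsolved by a selection has the same form as (2). Use coordinates in which $R=\operatorname{diag}(R_1,R_2)$ is diagonal and $U=[I\ \ 0]^T$. Partition $L$ and $N$ accordingly, and set

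$$E=[-L_{21}N_{11}^{-1}\ \ I],\qquad S=L_{22}-L_{21}N_{11}^{-1}L_{12},$$

$$X_0=(S+R_2)^{-1},\qquad F_0=B^TE^TX_0.$$

Part (c) below specializes the residual formula of [2], and part (d) comes from the residual equation used in [3], [4].

**Lemma III.1.** Under A1 and A2, every selection satisfies the following.

(a) $X-\bar X=E^TX_0E$, and $0\preceq ELE^T\preceq S\preceq R_2$.

(b) $E(L+B\bar F)=SE$, and the eigenvalues of $L+B\bar F$ are those of $R_1$ and $S$. The selection is stabilizing if and only if $S\succ0$, or equivalently $L+UR_1U^T\succ0$.

(c) $L\bar X+\bar XL+\bar F^T\bar F+E^TE=I$.

(d) $SX_0+X_0S+F_0^TF_0=I$, and $R_2^2=S^2+EME^T$.

*Proof.* The identity in (a) is the block inverse formula for $N$. The matrix $S=E(L+UR_1U^T)E^T$ is the Schur complement of $N_{11}$ in $L+UR_1U^T$, and $S\preceq L_{22}\preceq R_2$. This proves (a).

Next, $\bar XNU=U$, $ENU=0$ and $I-N\bar X=[0\ \ I]^TE$. Using $M=NR-LN$, we get

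$$L+M\bar X=NR\bar X+L[0\ \ I]^TE.$$

The range of $R\bar X$ lies in that of $U$. Multiplying on the left by $E$ therefore gives $SE$, and multiplying on the right by $NU$ gives $NUR_1$. The columns of $NU$ span $\ker E$, so (b) follows.

For (c), add the identities

$$\bar XM\bar X=R\bar X-\bar XLN\bar X,$$

$$E^TE=(I-\bar XN)(I-N\bar X)=I-\bar XL-N\bar X+\bar XLN\bar X.$$

Finally, subtract (c) from (2). With $\Delta=X-\bar X$, this gives

$$(L+M\bar X)^T\Delta+\Delta(L+M\bar X)+\Delta M\Delta=E^TE.$$

Substitute (a) and (b) and cancel $E$, which has full row rank, to obtain the first identity in (d). Multiplying it on both sides by $S+R_2$ gives the second. ∎

For a stabilizing selection, define its *delay* as

$$\delta=\operatorname{tr}S^{-1}-\operatorname{tr}R_2^{-1}\ge0.\tag{7}$$

By (b), this is the increase in the sum of the closed-loop time constants. By (d), the matrix $\Theta=(2S)^{-1}-X_0$ solves $S\Theta+\Theta S=F_0^TF_0$. Since $X_0\succeq(2R_2)^{-1}$,

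$$0\preceq\Theta\preceq(2S)^{-1},\qquad\operatorname{tr}F_0S^{-1}F_0^T=2\operatorname{tr}\Theta\le\delta.\tag{8}$$

To express the losses, let $\Phi=(sI+L)^{-1}$, $D=I+F\Phi B$ and $\bar D=I+\bar F\Phi B$. Define

$$\hat F=D\bar D^{-1}\bar F,\qquad W=(F-\hat F)\Phi,\qquad Q=F\Phi F'^T-\hat F\Phi\hat F'^T.\tag{9}$$

By Lemma III.1, these are finite at every real $s>0$, even for a selection that is not stabilizing.

**Lemma III.2.** For stabilizing selections, $J_s-J_s^*=\|W\|_{\mathcal H_2}^2$ and $J_o-J_o^*=\|Q\|_{\mathcal H_2}^2$. Moreover,

$$W=F_0(sI+S)^{-1}E,\qquad Q=WF'^T+FW'^T-W(sI+L)W'^T.\tag{10}$$

*Proof.* Let $\bar\Phi=(sI+L+B\bar F)^{-1}$. Then $\bar D^{-1}\bar F\Phi=\bar F\bar\Phi$ and $\Phi B\bar F\bar\Phi=\Phi-\bar\Phi$, so $W=(F-\bar F)\bar\Phi$. Lemma III.1 now gives the first formula in (10). The second follows by substituting $\hat F\Phi=F\Phi-W$ in (9).

Completing the square with (2) shows that $J_s-J_s^*$ is the squared norm of the map from $w$ to $u+Fx$. This map is $W$.

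For output feedback we use the standard parametrization [10, Theorems 1 and 2 and their proofs]. Every stabilizing controller of finite cost consists of the exact observer and the law $u=-F\hat x+Q_0(y-C\hat x)$, with $Q_0\in\mathcal{RH}_2$. Its cost is $J_o^*+\|Q_0\|_{\mathcal H_2}^2$.

When $w=0$, this controller has $y-C\hat x=D'^{-T}v$, and hence

$$u=D^{-1}(Q_0-F\Phi F'^T)D'^{-T}v.$$

The same calculation for (5) gives $u=-\bar D^{-1}\bar F\Phi\bar F'^T\bar D'^{-T}v$. Equating the two yields $Q_0=Q$. ∎

## IV. Selection of the Eigenvectors

### A. Performance of a Given Selection

The gains in (10) admit no uniform norm bound. However, each time scale contributes only a bounded amount to them. The first inequality below is the familiar resolvent estimate for admissible observation operators [11].

**Lemma IV.1.** Let $L,Z\succeq0$ and $LZ+ZL+V^TV\preceq I$. Put $\Pi_t=t(tI+L)^{-1}$. For $0<a\le t$ and $k\ge1$,

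$$\|VL^{1/2}(tI+L)^{-1}\|^2\le\frac1{4t},\tag{11}$$

$$V\Pi_tV^T\preceq V\Pi_aV^T+\tfrac14\ln(t/a)\,I,\tag{12}$$

$$\sigma_{2k-1}(V\Pi_tV^T)\le4\,\ell(t\sigma_k(Z)).\tag{13}$$

*Proof.* Given in the Appendix. ∎

By (2) and Lemma III.1, the lemma applies to the triples $(L,X,F)$, $(L,\bar X,E)$ and $(S,X_0,F_0)$. It allows us to bound both losses by the delay.

**Theorem IV.2.** Under A1 and A2, stabilizing selections with delays $\delta$ and $\delta'$ satisfy

$$J_s-J_s^*\le c\,\delta\,\ell\!\left(\frac{\operatorname{tr}X}{\delta}\right),\qquad J_o-J_o^*\le c\,(\delta+\delta')\,\ell^2\!\left(\frac{\operatorname{tr}X+\operatorname{tr}Y}{\delta+\delta'}\right).$$

A right-hand side is read as zero when its denominator vanishes.

*Proof.* Given in the Appendix. ∎

### B. A Selection with Small Delay

We need the following result, which is [8, Theorem 1.1] applied to $\Gamma^{1/2}$.

**Theorem IV.3** (Guruswami and Sinop [8]). Let $\Gamma\succ0$ have order $n$, and let $1\le r\le k<n$. Some $k\times k$ principal submatrix of $\Gamma$ has a Schur complement of trace at most $\frac{k+1}{k+1-r}\sum_{j>r}\sigma_j(\Gamma)$.

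We apply it to $\Gamma=L^{-1}+R^{-1}$ and then add eigenvectors greedily. The idea of following volume sampling by an adaptive phase is from [9].

**Theorem IV.4.** Assume A1 and A2, let $\kappa\ge r$, and put $\rho=r/(\kappa-r+1)$. Some stabilizing selection of at most $\kappa$ vectors has $\delta\le12\rho\operatorname{tr}X$. Consequently,

$$\varepsilon_s(\kappa)\le c\rho\,\ell(1/\rho),\qquad\varepsilon_o(\kappa)\le c\rho\,\ell^2(1/\rho).$$

In particular, for $\kappa\ge2r$,

$$\varepsilon_s(\kappa)\le c\,\frac r\kappa\ln\frac\kappa r,\qquad\varepsilon_o(\kappa)\le c\,\frac r\kappa\ln^2\frac\kappa r.\tag{14}$$

*Proof.* Given in the Appendix. ∎

The construction uses all eigenvectors of $R$. It shows what (4) can achieve, but it does not have the $\mathcal O(n\kappa^2)$ design cost sought in [1].

## V. Optimality of the Rates

We now show that no selection rule improves the order of either bound in (14).

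**Theorem V.1.** Let $r\ge2$, $\kappa\ge2r$ and $\beta=\gamma>0$. There is a connected undirected weighted consensus network, with $r$ clusters, uniform weights $P_u=P_y$ and simple Hamiltonian eigenvalues, for which

$$\varepsilon_s(\kappa)\ge c\,\frac r\kappa\ln\frac\kappa r,\qquad\varepsilon_o(\kappa)\ge c\,\frac r\kappa\ln^2\frac\kappa r.$$

If $\kappa\ge4r$, we may also require that $\mu_{i+1}/\mu_i$ exceed any prescribed number for some $i\le\kappa/2$.

The network combines two effects. Slow modes on many time scales make the optimal gain large. The one fast mode needed to realize this gain is spread evenly over many eigenvectors, so a small selection captures little of it.

### A. Construction of the Network

Multiplying $L$, $\beta$ and $\gamma$ by a common factor only rescales time and preserves relative losses. We may therefore choose $\gamma$ freely.

Put $g=\lfloor r/2\rfloor$ and $m=4\kappa/g$. Let $d$ be the largest integer with $d\,16^{d-1}\le m$. Set $\lambda_j=4^{j-1}$ for $1\le j\le d$, and $\tau=m/d$. Then

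$$\frac{8\kappa}r\le m\le\frac{12\kappa}r,\qquad d>\log_{32}m,\qquad\tau\ge\lambda_d^2\ge\sqrt d\,\lambda_d.\tag{15}$$

The network has $g$ identical *modules*. A module consists of groups $\mathcal G_j^+$ and $\mathcal G_j^-$ for $1\le j\le d$, each with $\nu\lambda_j$ nodes, where $\nu$ is a large integer. Its two clusters are $\bigcup_j\mathcal G_j^+$ and $\bigcup_j\mathcal G_j^-$. If $r$ is odd, one additional node forms the last cluster.

Each module carries two orthogonal subspaces.

- The *core* is spanned by $\chi_1,\dots,\chi_d$, where $\chi_j$ is the normalized difference of the indicators of $\mathcal G_j^+$ and $\mathcal G_j^-$.
- The *bulk* consists of the vectors supported on the module that sum to zero on every group. Write $q-1$ for its dimension and $P_b$ for its orthogonal projector.

Set $\beta=\gamma=q/d$, which tends to infinity with $\nu$. Let $b$ be $\gamma$ times the normalized difference of the module's two cluster indicators. It lies in the core and has coordinates

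$$b_j=\gamma_0\sqrt{\lambda_j},\qquad\gamma_0=\gamma\Big(\sum_i\lambda_i\Big)^{-1/2}.$$

Let $L_c=\operatorname{diag}(\lambda_j)$ and $R_c=(L_c^2+bb^T)^{1/2}$. Denote the largest eigenvalue of $R_c$ by $\Lambda$, with unit eigenvector $\psi$. Then $\max(\gamma,\lambda_d)\le\Lambda\le\gamma+\lambda_d$. By interlacing, the other $d-1$ eigenvalues are at most $\lambda_d$, and we call their eigenvectors *slow*. Define

$$L=I-\frac{\mathbf 1\mathbf 1^T}n+\sum_{\text{modules}}\Big[\sum_{j=1}^d(\lambda_j-1)\chi_j\chi_j^T+(\Lambda-1)P_b\Big].\tag{16}$$

We have $L\mathbf 1=0$. An off-diagonal entry within a group $\mathcal G_j^\pm$ equals

$$-\frac1n+\frac{\lambda_j-1}{2\nu\lambda_j}-\frac{\Lambda-1}{\nu\lambda_j}<0,$$

and every other off-diagonal entry is at most $-1/n$. Thus $L$ is the Laplacian of a complete graph with positive weights. It acts as $L_c$ on each core and as $\Lambda I$ on each bulk.

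Replace the two channels of each module by their normalized sum and difference. This orthogonal change splits (1) into a direct sum. Each core with its bulk forms a block with $B=C^T=b$. The remaining space has dimension at most $gd+1$. On it, $L=I-\mathbf 1\mathbf 1^T/n$ and $M$ is $\gamma^2$ times a projector that fixes $\mathbf 1$. It therefore splits into scalar systems with $(L,B)$ equal to $(0,\gamma)$, $(1,\gamma)$ or $(1,0)$.

We next fix an eigenbasis of $R$. In each module, take the slow core eigenvectors. On the $q$-dimensional space spanned by $\psi$ and the bulk, $R=\Lambda I$. There, take an orthonormal basis of *fast* vectors, each having inner product $q^{-1/2}$ with $\psi$. On the remaining space, take any orthonormal eigenbasis containing $\mathbf 1/\sqrt n$. A final perturbation will make this the only eigenbasis.

### B. Comparison of the Exact and Approximate Gains

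The next two lemmas concern one block formed by a core and its bulk. In this block $F$ is a row vector supported on the core.

**Lemma V.2.** For large $\nu$, $d/36\le\|F\|^2\le d$.

*Proof.* On the core, (2) reads $(\lambda_i+\lambda_j)X_{ij}=I_{ij}-F_iF_j$. Since $X_{jj}\ge0$, we get $|F_j|\le1$. Substitution in $F=b^TX$ gives an equation of Chandrasekhar type,

$$F_j\Big(1+\sum_i\frac{b_iF_i}{\lambda_i+\lambda_j}\Big)=\frac{\gamma_0}{2\sqrt{\lambda_j}}.$$

Now

$$\sum_i\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}=\sum_i\frac1{2^{i-j}+2^{j-i}}\le\frac52.$$

Once $\gamma_0\ge2\sqrt{\lambda_d}$, the factor multiplying $F_j$ has modulus at most $3\gamma_0/\sqrt{\lambda_j}$. Hence $|F_j|\ge1/6$. ∎

**Lemma V.3.** Let $a=1000\tau$. For large $\nu$, every selection of at most $m$ vectors from the block satisfies

$$\|\hat F_c(a)\|\le0.003\sqrt d,\qquad\hat F(a)\Phi(a)\hat F(a)^T\le\frac d{200a},$$

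where $\hat F_c$ is the core part of $\hat F$.

*Proof.* Given in the Appendix. ∎

*Proof of Theorem V.1.* We first bound the optimal costs. On a core, $X\preceq I/2$. On a bulk, $\operatorname{tr}X=(q-1)/(2\Lambda)\le d/2$. By (6) and Lemma V.2, each block contributes at most $3d/2$ to $J_o^*$. Each remaining scalar system has $X\le1$ and $|F|\le1$, so it contributes at most 2. Therefore

$$J_s^*\le J_o^*\le6gd.\tag{17}$$

Take any two selections of at most $\kappa$ vectors each. At least $g/2$ blocks receive at most $m$ vectors from the two together. The matrices $W$ and $Q$ respect the decomposition into the $g$ blocks and the remaining space. In each of these lightly used blocks, (9), the two lemmas and the Cauchy–Schwarz inequality give

$$\|W(a)\|\ge\frac{(1/6-0.003)\sqrt d}{a+\lambda_d}\ge\frac{\sqrt d}{7a},$$

$$Q(a)\ge\frac d{36(a+\lambda_d)}-\frac d{200a}\ge\frac d{50a}.$$

For the whole network, it follows that

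$$\|W(a)\|_F^2\ge\frac{gd}{98a^2},\qquad\|Q(a)\|_F^2\ge\frac{gd^2}{5000a^2}.\tag{18}$$

To make the spectrum simple, let $\Sigma\succeq0$ be diagonal in the chosen eigenbasis, with distinct entries and $\Sigma\mathbf 1=0$. Replace $L$ by $(L^2+\eta\Sigma)^{1/2}$. For small $\eta>0$, this matrix still annihilates $\mathbf 1$ and has negative off-diagonal entries, so it is again a Laplacian. The matrix $R^2$ becomes $R^2+\eta\Sigma$, which has simple eigenvalues and the chosen eigenvectors. There are finitely many selections, and the quantities in (17) and (18) are continuous in $\eta$. Both estimates therefore persist up to a factor 2.

Every $G\in\mathcal{RH}_2$ satisfies $\|G\|_{\mathcal H_2}^2\ge2a\|G(a)\|_F^2$, by the Cauchy–Schwarz inequality in the Laplace integral. By Lemma III.2 and $a=1000m/d$, all stabilizing selections satisfy

$$\frac{J_s}{J_s^*}-1\ge c\,\frac dm,\qquad\frac{J_o}{J_o^*}-1\ge c\,\frac{d^2}m.$$

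The other selections have infinite cost. The stated bounds follow from (15).

Finally, if $\kappa\ge4r$, then $m\ge32$ and $2\le d\le m/16$. At $\eta=0$, exactly $2g(d-1)\le\kappa/2$ eigenvalues of $R$ are at most $\lambda_d$, and all others are at least $\gamma$. Taking $\nu$ large and then $\eta$ small gives the required gap. ∎

## VI. Analytical Examples

The first example concerns the selection rule of [1]. The other two show why Theorem IV.4 needs its hypotheses.

**Example VI.1** (Keeping the slowest eigenvalues). Take a connected consensus network with uniform weights and $r<n$, and suppose $\|L\|<\gamma$. For $\gamma=10$, this includes every connected unweighted graph of maximum degree at most four. We have $R\mathbf 1=\gamma\mathbf 1$, and Weyl's inequalities give

$$\mu_{n-r}\le\|L\|<\gamma\le\mu_{n-r+1}.$$

For every $\kappa\le n-r$, the $\kappa$ slowest eigenvectors are thus orthogonal to $\mathbf 1$. Then $(L+UR_1U^T)\mathbf 1=0$, so the selection is not stabilizing by Lemma III.1(b). This happens even at $\kappa=n-r$, where the gap ratio is at least $\gamma/\|L\|$ and can be arbitrarily large.

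**Example VI.2** (One unstable mode). Let $n\ge2$ and $1<\Lambda<(n+1)/(n-1)$, and take

$$L=\Lambda I-(\Lambda+1)\frac{\mathbf 1\mathbf 1^T}n,\qquad B=\sqrt{\Lambda^2-1}\,\frac{\mathbf 1}{\sqrt n}.$$

The plant has one unstable eigenvalue, $R=\Lambda I$ and $N\succ0$. Equation (3) and Lemma III.1(b) use only the symmetry of $L$ and $R,N\succ0$, so they remain valid. Use the standard basis as the eigenbasis. If a selection omits $e_i$, then $\xi=\mathbf 1+e_i$ satisfies

$$\xi^T(L+UR_1U^T)\xi\le\frac{n+1}n\big[(n-1)\Lambda-(n+1)\big]<0.$$

Now replace $L$ by the nearby symmetric square root of $L^2+\eta\operatorname{diag}(1,\dots,n)$, taking the negative root of the eigenvalue near 1. For small $\eta>0$, the Hamiltonian spectrum is simple and the strict inequality persists. No selection of fewer than $n$ eigenvectors stabilizes this plant.

**Example VI.3** (A disturbance in one direction). Take $L=I-\mathbf 1\mathbf 1^T/n$ and $B=\mathbf 1/\sqrt n$, so that $R=I$, and use the standard basis. Suppose the disturbance enters only along $B$. The optimal state-feedback cost is $B^TXB=1$. By (10) and the block inverse formula, a stabilizing selection has the cost matrix

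$$X+E^T\Theta E=\bar X+\tfrac12E^TS^{-1}E=\tfrac12\big[\bar X+(L+UU^T)^{-1}\big].$$

Since $B^T(L+UU^T)B\le\kappa/n$, its cost is at least $n/(2\kappa)$. The perturbation of Section V does not apply directly to this basis. Instead, keep $R^2=I+\eta\operatorname{diag}(1,\dots,n)$ and set $B=R^2\mathbf 1/\|R\mathbf 1\|$ and $L=(R^2-BB^T)^{1/2}$. For small $\eta>0$, this is a consensus network with one weighted cluster and a simple Hamiltonian spectrum. Its cost ratio is at least $n/(3\kappa)$ by continuity. Thus no bound independent of $n$ holds for arbitrary disturbance covariances.

## VII. Conclusion

We determined, up to absolute constants, the worst-case loss of Hamiltonian-based approximation on undirected consensus networks with scalar weights and noise intensities, for $r\ge2$ and $\kappa\ge2r$. The loss comes from the restriction to invariant subspaces and not from low rank, since $XB(B^TXB)^\dagger B^TX$ has rank at most $r$ and reproduces the exact gain. We leave open the sharp rate for $r\le\kappa<2r$, and whether (14) can be attained without a full eigendecomposition.

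## Appendix

We use the standard inequalities [12, Theorem 3.3.16]

$$\sigma_{i+j-1}(G+H)\le\sigma_i(G)+\sigma_j(H),\qquad\sigma_{i+j-1}(GH)\le\sigma_i(G)\sigma_j(H).$$

### Proof of Lemma IV.1

Let $x(s)=e^{-Ls}L^{1/2}\xi$ for $s\ge0$. The hypothesis gives $\|Vx\|^2\le\|x\|^2+\frac d{ds}x^TZx$. Since $x(s)\to0$ and $Z\succeq0$,

$$\int_0^\infty\|Vx(s)\|^2ds\le\tfrac12\|\xi\|^2.$$

Applying the Cauchy–Schwarz inequality to $\int_0^\infty e^{-ts}Vx(s)\,ds$ proves (11). As $\frac d{dt}\Pi_t=L(tI+L)^{-2}$, integrating (11) proves (12).

For (13), the hypothesis gives

$$\Pi_aV^TV\Pi_a\preceq I-(\Pi_aL)Z\Pi_a-\Pi_aZ(L\Pi_a).$$

Since $\|L\Pi_a\|\le a$, we get $\sigma_{2k-1}(V\Pi_a^2V^T)\le1+2a\sigma_k(Z)$. Also $\Pi_a=\Pi_a^2+aL(aI+L)^{-2}$, so (11) gives $V\Pi_aV^T\preceq V\Pi_a^2V^T+I/4$. Choose $a=t/(1+t\sigma_k(Z))$ in (12). Then

$$\sigma_{2k-1}(V\Pi_tV^T)\le\tfrac{13}4+\tfrac14\ln(1+t\sigma_k(Z)),$$

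which implies (13). ∎

### Proof of Theorem IV.2

For $p=1,2$, put $\varphi_p(\theta,x)=\theta\,\ell^p(x/\theta)$, with $\varphi_p(0,x)=0$. Both $\ell$ and $\ell^2$ are concave on $[0,\infty)$. Hence $\varphi_p$ is concave, homogeneous of degree one and nonnegative. It is therefore superadditive and nondecreasing in each argument. We also use that a nonincreasing nonnegative sequence satisfies $\sum_j a_j\le i\sum_k a_{i(k-1)+1}$ for every integer $i\ge1$.

Write $\theta_k=\sigma_k(\Theta)$ and $h_k=\sigma_k(F_0S^{-1}F_0^T)$. By (8), each sequence has sum at most $\delta$. Let $x_k=\sigma_k(X)$ for state feedback, and $x_k=\sigma_k(X)+\sigma_k(Y)$ for output feedback. Put $\bar x=\sum_kx_k$.

*Step 1: the term $W$.* Let $\Omega=\Theta^{1/2}E$. By (10), $\Omega^T\Omega$ is the Gramian of the impulse response of $W$, so $\|W\|_{\mathcal H_2}=\|\Omega\|_F$. Lemma III.1(a), (8) and (13), together with $\bar X\preceq X$, give

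$$\Omega L\Omega^T\preceq\tfrac12I,\qquad\sigma_{3k-2}^2(\Omega\Pi_t^{1/2})\le4\theta_k\ell(tx_k).\tag{19}$$

Since $I\preceq\Pi_t+L/t$,

$$\sigma_{3k-2}^2(\Omega)\le4\theta_k\ell(tx_k)+\frac1{2t}.$$

Take $t=1/\theta_k$, or let $t\to\infty$ if $\theta_k=0$. The result is at most $\frac92\varphi_1(\theta_k,x_k)$. Summing over $k$ gives $\|W\|_{\mathcal H_2}^2\le c\varphi_1(\delta,\bar x)$, which proves the state-feedback bound.

*Step 2: the terms $WF'^T$ and $FW'^T$.* We have $\|WF'^T\|_{\mathcal H_2}=\|\Omega F'^T\|_F$ and

$$\Omega F'^T=(\Omega\Pi_t^{1/2})(\Pi_t^{1/2}F'^T)+(\Omega L^{1/2})\big(L^{1/2}(tI+L)^{-1}F'^T\big).$$

Apply (19) to the left factors, and (13) and (11) for $(L,Y,F')$ to the right factors. This gives

$$\sigma_{5k-4}(\Omega F'^T)\le4\sqrt{\theta_k}\,\ell(tx_k)+(8t)^{-1/2}.$$

With the same choice of $t$, its square is at most $19\varphi_2(\theta_k,x_k)$. Hence $\|WF'^T\|_{\mathcal H_2}^2\le c\varphi_2(\delta,\bar x)$. By symmetry, $\|FW'^T\|_{\mathcal H_2}^2\le c\varphi_2(\delta',\bar x)$.

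*Step 3: the term $W(sI+L)W'^T$.* For $\omega>0$, evaluate all transfer matrices at $s=\mathrm i\omega$, and put $\Psi=W(\omega I+L)W^*$. We can write

$$\mathrm i\omega I+L=(\omega I+L)^{1/2}T(\omega I+L)^{1/2},\qquad\|T\|\le1.$$

Hölder's inequality for Schatten norms then gives

$$\|W(\mathrm i\omega I+L)W'^T\|_F^2\le\|\Psi\|_F\|\Psi'\|_F.\tag{20}$$

Let $W_0=F_0(\mathrm i\omega I+S)^{-1}$ and $H_\omega=\omega F_0(\omega I+S)^{-1}F_0^T$. For $\lambda>0$, both $\omega^2/(\omega^2+\lambda^2)$ and $\omega\lambda/(\omega^2+\lambda^2)$ are at most $2\omega/(\omega+\lambda)$. Thus

$$\omega^2W_0W_0^*\preceq2H_\omega,\qquad\omega W_0SW_0^*\preceq2H_\omega.$$

Apply (12) to $(S,X_0,F_0)$ with $a=\omega/(1+\omega h_k)$, and use $H_a\preceq aF_0S^{-1}F_0^T$. We obtain

$$\sigma_k(H_\omega)\le\frac{\omega h_k}{1+\omega h_k}+\tfrac14\ln(1+\omega h_k)\le\tfrac54\ln(1+\omega h_k).$$

From $\omega I+L\preceq\omega\Pi_\omega+2L$ and $ELE^T\preceq S$, we have

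$$\omega\Psi\preceq\omega^2W_0E\Pi_\omega E^TW_0^*+2\omega W_0SW_0^*.$$

Combining these estimates with (13) for $E$ yields

$$\sigma_{4k-3}(\Psi)\le\frac{15}\omega\ln(1+\omega h_k)\,\ell(\omega x_k).$$

This vanishes if $h_k=0$. Otherwise substitute $t=\omega h_k$ and use $\ell(ty)\le(1+\ln(1+t))\ell(y)$ to get

$$\int_0^\infty\sigma_{4k-3}^2(\Psi)\,d\omega\le225\,\varphi_2(h_k,x_k)\int_0^\infty\frac{\ln^2(1+t)\,(1+\ln(1+t))^2}{t^2}\,dt.$$

The last integral is finite. Summing over $k$ gives $\int_0^\infty\|\Psi\|_F^2\,d\omega\le c\varphi_2(\delta,\bar x)$, and the analogous bound holds for $\Psi'$. By (20) and conjugate symmetry in $\omega$,

$$\|W(sI+L)W'^T\|_{\mathcal H_2}^2\le c\varphi_2(\delta+\delta',\bar x).$$

Steps 2 and 3 bound the three terms of $Q$ in (10), which completes the proof. ∎

### Proof of Theorem IV.4

We may assume $\kappa<n$. Suppose first that $L\succ0$. Work in the fixed eigenbasis, and put $\Gamma=L^{-1}+R^{-1}$ and $\alpha=\operatorname{tr}R^{-1}$.

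For any selection, $S^{-1}$ is the $(2,2)$ block of $(L+UR_1U^T)^{-1}$. The Woodbury formula then shows that the Schur complement of $\Gamma_{11}$ in $\Gamma$ is

$$\Gamma_0=S^{-1}+R_2^{-1},\qquad\text{so that}\qquad\delta=\operatorname{tr}\Gamma_0-2\operatorname{tr}R_2^{-1}.\tag{21}$$

Since $R^2-L^2$ has rank at most $r$, interlacing gives $\sigma_{j+r}(L^{-1})\le\sigma_j(R^{-1})$. Together with $\Gamma\preceq2L^{-1}$, this gives $\sum_{j>r}\sigma_j(\Gamma)\le2\alpha$. Theorem IV.3 with $k=\min(\kappa,2r-1)$ provides a selection with

$$\delta\le\frac{2(k+1)}{k+1-r}\,\alpha.$$

If $\kappa\le2r-1$, this is at most $4\rho\alpha$. Otherwise we have $2r-1$ vectors with $\delta\le4\alpha$, and we add further vectors one at a time.

Let $\Upsilon=S^{-2}-R_2^{-2}$. By Lemma III.1(d), it is positive semidefinite of rank at most $r$. The nuclear norm of $[R_2^{-1}\ \ \Upsilon^{1/2}]$ equals $\operatorname{tr}S^{-1}$, so the triangle inequality gives

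$$\delta\le\operatorname{tr}\Upsilon^{1/2}\le\sqrt{r\operatorname{tr}\Upsilon}.$$

Adding the vector with index $i$ replaces $\Gamma_0$ by the Schur complement of its $(i,i)$ entry. By (21), the delay decreases by exactly

$$\frac{(\Gamma_0^2)_{ii}}{(\Gamma_0)_{ii}}-\frac2{\mu_i}=\frac{\Upsilon_{ii}}{(\Gamma_0)_{ii}}.$$

For the best index, this decrease is at least

$$\frac{\operatorname{tr}\Upsilon}{\operatorname{tr}\Gamma_0}\ge\frac{\delta^2}{r(\delta+2\alpha)}\ge\frac{\delta^2}{6r\alpha}.$$

Unless the delay reaches zero, each step therefore raises $1/\delta$ by at least $1/(6r\alpha)$. After $\kappa-2r+1$ steps,

$$\frac1\delta\ge\frac1{4\alpha}+\frac{\kappa-2r+1}{6r\alpha}\ge\frac1{6\rho\alpha}.$$

Thus $\delta\le6\rho\alpha$ in all cases.

If $L$ is singular, replace $(L,B)$ by $\big((L^2+\eta M)^{1/2},\sqrt{1-\eta}\,B\big)$ with $0<\eta<1$. This makes $L$ positive definite and leaves $R$ unchanged. Along some sequence $\eta\to0$, the construction returns the same selection. The corresponding matrices $S$ converge, and their inverses have bounded trace. Their limit is therefore positive definite and satisfies $\delta\le6\rho\alpha$.

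Finally, $X\succeq(2R)^{-1}$ gives $\alpha\le2\operatorname{tr}X$, so $\delta\le12\rho\operatorname{tr}X$. In the same way, an observer selection has $\delta'\le12\rho\operatorname{tr}Y$. The bounds on the losses follow from Theorem IV.2, the monotonicity of $\varphi_p$, and the inequality $\operatorname{tr}X+\operatorname{tr}Y\le2J_o^*$ from (6). ∎
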